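\documentclass[12pt]{article}

\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\I{\mathbf{1}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\var{\mathrm{var}}
\def\Inf{\mathrm{Inf}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Quadratic coefficients of functional dependence:\\ their limits and their local power}
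\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee's correlation coefficient, and its extensions by Gao and Li to kernels of negative type, converge to a number in $[0,1]$ that is $0$ under independence and $1$ when $Y$ is a function of $X$. We ask which other coefficients do so. A coefficient has degree $m$ if it is a sum of terms that each involve $m$ observations; the terms may depend arbitrarily on the sample size and on the two marginal samples. We fix the marginal laws, with $X$ non-atomic, and assume only that under every joint law with these marginals the coefficient converges in probability to a limit with the above properties. In degree two, we prove that the limit is the correlation ratio of a Hilbert-valued score on all laws with finite $\chi^2$-information and maximal correlation below one, and we determine which scores occur. If the limit is also self-equitable, then on all joint laws it is a Gao--Li measure with a measurable kernel of negative type. We next consider the test of independence that rejects for large values of the coefficient. In degrees two and three, at any level below $1/2$, this test misses the parametric detection rate along every smooth two-sided path through independence. For continuous scalar variables, we give a rank coefficient of degree four that attains this rate along every such path.
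\end{abstract}

\section{Introduction}

A basic task in the study of association is to say, with one number computed from a sample, how close $Y$ is to being a function of $X$. The traditional coefficients are sums over pairs of observations. \citet{Daniels} noticed that those of Pearson, Spearman and Kendall all have the form $\sum_{i,j}a_{ij}b_{ij}$, with scores $a_{ij}$ computed from the $X$-sample and scores $b_{ij}$ from the $Y$-sample. The squared distance correlation \citep{SRB} has this form too. These four coefficients single out linear or monotone relations. This paper studies what a sum over pairs can estimate when it must treat all functional relations alike, and what this requirement costs in power.

\subsection{Chatterjee's coefficient and the Gao--Li family}

Sort an i.i.d.\ sample of scalar pairs so that $X_{(1)}\le\dots\le X_{(n)}$, let $Y_{[i]}$ be the response that goes with $X_{(i)}$, and let $R_i$ be its rank. In the absence of ties, the coefficient of \citet{Chatterjee} is
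\[
\xi_n=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|R_{i+1}-R_i| .
\]
It converges to the measure $\xi$ of \citet{DSS}, and $T=\xi$ has the following properties.
\begin{enumerate}[label=\rm(P\arabic*)]
\item\label{P1} $0\le T\le1$.
\item\label{P2} $T=1$ if and only if $Y=f(X)$ almost surely for a measurable $f$.
\item\label{P3} $T=0$ if and only if $X$ and $Y$ are independent.
\end{enumerate}
\citet{GaoLi} replaced the rank difference by $h(F(Y_{[i]}),F(Y_{[i+1]}))$, for a continuous kernel $h$ and a distribution function $F$. With $F$ absorbed into $h$, their coefficients converge to
\begin{equation}\label{eq:GL}
\xi^{(h)}=1-\frac{\E\,h(Y,Y')}{\E\,h(Y_1,Y_2)},
\end{equation}
where $Y,Y'$ are conditionally i.i.d.\ given $X$, and $Y_1,Y_2$ are independent copies of $Y$. Under their regularity conditions, they showed that \ref{P1} holds exactly when $h$ is of negative type, meaning that $h(y,z)=\frac12\|\Psi(y)-\Psi(z)\|^2$ for a map $\Psi$ into a Hilbert space. They also determined when all three properties hold. For such kernels, \eqref{eq:GL} is the kernel measure of association of \citet{DGS}.

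\subsection{Motivation}

The results of Gao and Li show that Chatterjee's construction has many variants. They concern one fixed design, in which each observation is compared with its neighbor in $X$. A general sum over pairs has far more freedom. It may compare distant observations, give them weights of both signs, and change its form with $n$. Our first question is whether this freedom produces new measures of functional dependence.

The second question concerns power. Chatterjee's test has no power against the usual alternatives at distance $n^{-1/2}$ from independence \citep{CaoBickel,SDH}, and its detection boundary is $n^{-1/4}$ \citep{ADN}. Using many neighbors \citep{LinHan} or kernel smoothing \citep{AzadkiaDette} moves the boundary towards $n^{-1/2}$. We ask whether a better choice of weights and kernel can reach it.

\subsection{Our contributions}

We fix the marginal laws, with $X$ non-atomic. We consider all coefficients of a given degree (Definition \ref{def:degree}) that converge in probability, under every joint law with these marginals, to a limit $T$ satisfying \ref{P1} and the ``if'' parts of \ref{P2} and \ref{P3}. A law is called regular if its $\chi^2$-information is finite and its maximal correlation is below one.
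\begin{enumerate}
\item In degree two, $T=\E\|\E[\Psi(X,Y)\mid X]\|^2$ on regular laws, for a Hilbert-valued score $\Psi$. We characterize the possible scores (Theorem \ref{thm:class}).
\item If moreover $T$ is self-equitable, then it has the form \eqref{eq:GL} on all laws, with $h$ measurable and of negative type. For bounded coefficients of Daniels' form, this holds on regular laws without self-equitability, up to a weight in $X$ that only special kernels admit (Theorem \ref{thm:GL}).
\item In degree two, a level-$\alpha$ test that rejects for large values has asymptotic power at most $(1+\alpha)/2$, averaged over the points $\pm t/\sqrt n$ of any smooth path, however large $t$ is. In degree three the bound is $3/4+\alpha/2$ (Theorem \ref{thm:power}).
\item For continuous scalars, an explicit rank coefficient of degree four has a limit satisfying \ref{P1}--\ref{P3} and attains the parametric rate (Theorem \ref{thm:four}).
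\end{enumerate}
Apart from the boundedness in the statement on Daniels' form, we impose no moment, smoothness or locality condition on the coefficient. We also do not assume that it has a limiting null distribution.

\paragraph*{Outline of the paper.} Section \ref{sec:degree} defines the class of coefficients and shows that their limits are polynomials. Section \ref{sec:class} gives the classification, Section \ref{sec:power} treats local power, and Section \ref{sec:disc} lists what remains open. The proofs are in Appendices \ref{app:A}--\ref{app:C}.

\paragraph*{Notations.} The variables $X$ and $Y$ take values in Euclidean spaces and have fixed laws $\mu$ and $\nu$. Throughout, $\mu$ has no atoms and $\nu$ is not a point mass. Let $\cC$ be the set of joint laws with these marginals, and let $\Pi=\mu\otimes\nu$. A law $P\ll\Pi$ is identified with its density, so that $\Pi$ is the constant $1$. The observations $Z_i=(X_i,Y_i)$ are i.i.d.\ from some $P\in\cC$. The \emph{broken sample} $\cB_n$ is the pair of empirical measures of $X_1,\dots,X_n$ and of $Y_1,\dots,Y_n$. It records all observed values but not how they are paired. We write $u\otimes\phi$ for the function $u(x)\phi(y)$.

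\section{Coefficients of finite degree}\label{sec:degree}

\begin{definition}[Degree]\label{def:degree}
A sequence of statistics $\Gamma_n$ is a coefficient of degree $m$ if, for some real measurable functions $d_n$,
\begin{equation}\label{eq:degree}
\Gamma_n=\sum_{i_1,\dots,i_m=1}^n d_n(Z_{i_1},\dots,Z_{i_m};\cB_n).
\end{equation}
Coefficients of degree two are called quadratic.
\end{definition}

Indices may repeat, so degree $m$ includes all lower degrees.

\begin{remark}
Ranks, standardized values, the nearest neighbor graph of the $X_i$, and normalizing statistics computed from the $Y_i$ are all available through $\cB_n$. Hence the coefficients of Pearson and Spearman have degree one. Kendall's coefficient and the squared distance correlation are quadratic, and so is every rank statistic $\sum_{i,j}d_n(i,j,R_i,R_j)$. The class includes the coefficients of \citet{Chatterjee}, \citet{GaoLi} and \citet{LinHan}, the kernel estimator of \citet{DSS} with deterministic bandwidths, and the unconditional graph coefficients of \citet{AC} and \citet{DGS} with a fixed rule for ties.
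\end{remark}

\begin{definition}[Calibrated coefficient]\label{def:cal}
A coefficient is calibrated if under every $P\in\cC$ it converges in probability to a constant $T(P)\in[0,1]$, with $T(\Pi)=0$, and with $T(P)=1$ whenever $Y$ is almost surely a measurable function of $X$.
\end{definition}

Every coefficient that is consistent on $\cC$ for a measure with \ref{P1}--\ref{P3} is calibrated.

\begin{definition}[Regular law]
A law in $\cC$ is regular if it has a density $c\in L^2(\Pi)$ and the integral operator with kernel $c-1$ has norm less than one. The set of regular laws is denoted by $\cR$.
\end{definition}

This norm is the maximal correlation of \citet{Renyi}. Every law in $\cC$ with a positive square integrable density is regular; examples are the laws with a non-degenerate Gaussian copula. The first step is to show that the degree of a coefficient is inherited by its limit.

\begin{proposition}[Polynomial limits]\label{prop:poly}
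Suppose that a coefficient of degree $m$ converges in probability to a constant $T(P)$ under every $P\in\cR$, and that $T$ is bounded. Then for all $c_1,\dots,c_k\in\cR$, the function
\[
t\longmapsto T\Big(1+\sum_{j=1}^k t_j(c_j-1)\Big)
\]
is a polynomial of degree at most $m$ on the simplex $\{t_j\ge0,\ \sum_jt_j\le1\}$.
\end{proposition}

\begin{remark}
For the mean of a $U$-statistic with a fixed kernel, this is classical \citep{Halmos}. Here one cannot take expectations: $\Gamma_n$ need not be integrable, and every term of \eqref{eq:degree} depends on the whole sample. We instead couple $2^{m+1}$ samples from different laws so that, with probability bounded away from zero, they have the same broken sample. On that event an alternating sum of the values of $\Gamma_n$ is exactly zero.
\end{remark}

\section{The limits of quadratic coefficients}\label{sec:class}

\subsection{The classification}

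The limits are described by Borel maps $\Psi(x,y)$ with values in $\ell^2$ that satisfy two conditions.
\begin{enumerate}[label=\rm(C\arabic*)]
\item\label{C1} (Additive squared norm). There are Borel functions $\sigma_1,\sigma_2\ge0$ with $\int\sigma_1\,\d\mu+\int\sigma_2\,\d\nu=1$ such that $\|\Psi(x,y)\|^2=\sigma_1(x)+\sigma_2(y)$ for all $x,y$.
\item\label{C2} (Centering). $\int\Psi(x,y)\,\nu(\d y)=0$ for $\mu$-almost every $x$.
\end{enumerate}
Condition \ref{C1} gives $\E\|\Psi(X,Y)\|^2=1$ under every $P\in\cC$. The correlation ratio of $\Psi$ is
\begin{equation}\label{eq:eta}
\eta_\Psi(P)=\E\big\|\E[\Psi(X,Y)\mid X]\big\|^2
=1-\tfrac12\,\E\|\Psi(X,Y)-\Psi(X,Y')\|^2 .
\end{equation}

\begin{theorem}[Classification]\label{thm:class}
If a calibrated quadratic coefficient has limit $T$, then there is a map $\Psi$ satisfying \ref{C1} and \ref{C2} such that $T=\eta_\Psi$ on $\cR$. Conversely, for every such $\Psi$ there is a calibrated quadratic coefficient whose limit is $\eta_\Psi$ on all of $\cC$.
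\end{theorem}

The second expression in \eqref{eq:eta} involves only responses that share the same value of $X$, and it compares them by a kernel of negative type. Neither feature was assumed.

\begin{remark}\label{rem:regular}
The first assertion is false with $\cC$ in place of $\cR$. Let $\mu=\nu$ be uniform on $[0,1]$, and let $E_n$ be the event that equally many $X_i$ and $Y_i$ lie below $1/2$. Its probability is one if $\I\{X<1/2\}=\I\{Y<1/2\}$ almost surely, and tends to zero otherwise. Use the Gao--Li coefficient with $h=(y-z)^2$ on $E_n$, and Chatterjee's coefficient off $E_n$. The result is calibrated and quadratic. If $c$ is the uniform law on $[0,\frac12)^2\cup[\frac12,1]^2$, then $T(1+t(c-1))$ equals $t^2/2$ for $0\le t<1$ and $3/4$ for $t=1$. No $\eta_\Psi$ has such a jump. The example works because the broken sample reveals the dependence. By \citet{BaiHsing} and \citet{JWX}, the regular laws are exactly those that the broken sample cannot consistently distinguish from $\Pi$.
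\end{remark}

Chatterjee's coefficient is asymmetric in $X$ and $Y$, while the postulates of \citet{Renyi} ask for the value one when either variable is a function of the other. In degree two the asymmetry is unavoidable.

\begin{corollary}[Two impossibilities]\label{cor:imp}
No coefficient of degree one is calibrated. If $\nu$ also has no atoms, then no calibrated quadratic coefficient has limit one under every law in $\cC$ for which $X$ is a function of $Y$.
\end{corollary}

\subsection{Recovering the Gao--Li family}

The score in Theorem \ref{thm:class} may depend on $x$. We now consider two conditions that restrict this dependence. The first is the self-equitability of \citet{KA}, for maps that preserve the law of $X$. It follows from the data processing inequality in $X$. The second concerns only the form of the statistic.
\begin{enumerate}[label=\rm(C\arabic*),start=3]
\item\label{C3} (Self-equitability). $T$ has the same value at the laws of $(X,Y)$ and $(s(X),Y)$ whenever $s$ preserves $\mu$, and $X$ and $Y$ are conditionally independent given $s(X)$.
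\item\label{C4} (Daniels' form). The statistics $\Gamma_n$ are uniformly bounded, and for a coefficient $\Gamma_n^{(1)}$ of degree one,
\[
\Gamma_n=\Gamma_n^{(1)}+\sum_{i\ne j}a_n(X_i,X_j;\cB_n)\,b_n(Y_i,Y_j;\cB_n).
\]
\end{enumerate}
Let $\cH$ be the set of kernels $h(y,z)=\frac12\|\Psi(y)-\Psi(z)\|^2$, where $\Psi$ is a Borel map into $\ell^2$ with $\int\Psi\,\d\nu=0$ and $\int\|\Psi\|^2\,\d\nu=1$. These are the kernels of negative type used by Gao and Li, without their continuity and strict positivity requirements. They are scaled so that $\E\,h(Y_1,Y_2)=1$.

\begin{theorem}[Characterization of the Gao--Li family]\label{thm:GL}
Let $\Gamma_n$ be a calibrated quadratic coefficient with limit $T$.
\begin{enumerate}[label=\rm(\roman*)]
\item Condition \ref{C3} holds if and only if there is $h\in\cH$ with $T=\xi^{(h)}$ on all of $\cC$. Every $h\in\cH$ occurs.
\item Under \ref{C4}, there are $h\in\cH$ and $w\ge0$ with $\int w\,\d\mu=1$ such that
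\[
T=1-\E[w(X)\,h(Y,Y')]\qquad\text{on }\cR .
\]
Either $w=1$ almost everywhere, so that $T=\xi^{(h)}$ on $\cR$, or $\int h(y,z)\,\nu(\d z)=1$ for $\nu$-almost every $y$.
\end{enumerate}
\end{theorem}

\begin{remark}
The second case in (ii) does occur. For uniform $\nu$, the circular kernel $h(y,z)=6|y-z|(1-|y-z|)$ of \citet{Majumdar} has a score $\Psi_0$ of norm one. Then $\Psi=\sqrt w\otimes\Psi_0$ satisfies \ref{C1} and \ref{C2} for every $w$ as above. For bounded $w$, the coefficient \eqref{eq:converse} built from it satisfies \ref{C4}. Chatterjee's kernel admits no non-constant weight.
\end{remark}

\section{Local power}\label{sec:power}

A \emph{smooth path} is a family $P_\theta\in\cC$, indexed by a neighborhood of $0$ in $\R$, such that $P_0=\Pi$ and the family is differentiable in quadratic mean at $0$ with a non-zero score. The bivariate normal laws with correlation $\theta$ are an example. We study tests that reject when $\Gamma_n>z_n$, where $z_n$ is any measurable function of $\cB_n$. This covers constant critical values and permutation quantiles. Write
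\[
\beta_n(\theta)=P_\theta^{\otimes n}(\Gamma_n>z_n).
\]
The test is \emph{rate-optimal} along the path if $\beta_n(\theta_n)\to1$ whenever $\theta_n\to0$ and $\sqrt n\,|\theta_n|\to\infty$.

\subsection{Degrees two and three}

\begin{theorem}[Power bound]\label{thm:power}
Let $\Gamma_n$ be a calibrated coefficient of degree $m\in\{2,3\}$, and suppose that $\limsup_n\beta_n(0)\le\alpha$. Then for every smooth path and every $t>0$,
\begin{equation}\label{eq:power}
\limsup_{n\to\infty}\frac{\beta_n(t/\sqrt n)+\beta_n(-t/\sqrt n)}2\le
\begin{cases}\frac12+\frac\alpha2,&m=2,\\[3pt] \frac34+\frac\alpha2,&m=3.\end{cases}
\end{equation}
In particular, if $\alpha<1/2$, the test is rate-optimal along no smooth path.
\end{theorem}

At level $0.05$ the bounds are $0.525$ and $0.775$. They hold even if the coefficient is designed for the given path.

\begin{remark}
The idea is as follows. Calibration forces the second derivative of $T$ at $\Pi$ to have infinite Hilbert--Schmidt norm. The null fluctuations of $\Gamma_n$ are therefore of larger order than $1/n$. The part of the signal that is even in $\theta$ has order $\theta^2=t^2/n$, and is lost in these fluctuations. The odd part cannot raise the statistic at both $\theta$ and $-\theta$.
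\end{remark}

\subsection{A rank coefficient of degree four}

Let $X$ and $Y$ be scalars with continuous distribution functions. Put $\phi_j(u)=\sqrt2\cos(\pi ju)$, and choose integers $1\le J_n<n$ with $J_n\to\infty$ and $J_n^3/n\to0$. Define
\[
\hat\vartheta_{jl}=\frac1n\sum_{i=1}^n\phi_j\Big(\frac{i-1/2}n\Big)\phi_l\Big(\frac{R_i-1/2}n\Big),
\]
\[
\Xi_n=\frac6{\pi^2}\sum_{j,l=1}^{J_n}\frac{\hat\vartheta_{jl}^2}{l^2},\qquad
\Omega_n=\frac6{\pi^2}\sum_{j,l=1}^{J_n}\frac{\hat\vartheta_{jl}^2}{j^2l^2},\qquad
\Gamma_n^*=\Xi_n^2+(1-\Xi_n)\,\Omega_n .
\]
Here $\Xi_n$ is a series estimator of $\xi$, and $\Omega_n$ is a statistic of Cram\'er--von Mises type. Both are quadratic, so $\Gamma_n^*$ has degree four. All three are distribution-free under independence. In the tests below, $z_n$ is the exact null quantile of order $1-\alpha$, where $0<\alpha<1$.

\begin{theorem}[Degree four suffices]\label{thm:four}
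For scalar $X,Y$ with continuous distribution functions, the following hold.
\begin{enumerate}[label=\rm(\roman*)]
\item Under every joint law, $\Gamma_n^*$ converges in probability to a limit $T^*$ with $\xi^2\le T^*\le\xi$. Hence $T^*$ satisfies \ref{P1}--\ref{P3}.
\item The test based on $\Gamma_n^*$ is rate-optimal along every smooth path.
\item Under every joint law, $\Xi_n\to\xi$ in probability. Along every smooth path, its test has power tending to one if $\theta_n\to0$ and $n\theta_n^2/J_n\to\infty$.
\end{enumerate}
\end{theorem}

Thus, for continuous scalars and levels below $1/2$, four is the smallest degree at which a calibrated coefficient gives a rate-optimal test. Since $J_n$ may grow arbitrarily slowly, (iii) shows that any prescribed slower rate is available in degree two.

\begin{remark}
Both signs are needed in \eqref{eq:power}. If $\eps_n\to0$ slowly, then $\Xi_n+\eps_n\hat\vartheta_{11}$ is calibrated and quadratic, and under local alternatives its test behaves like the one-sided test based on $\hat\vartheta_{11}$. Also, Theorem \ref{thm:power} concerns large values of a single coefficient. It applies to the coefficient of \citet{LinHan} with any number $o(n)$ of neighbors. It does not apply to their test based on the maximum of two such coefficients.
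\end{remark}

\subsection{Other related works}

The closest predecessor of Theorem \ref{thm:power} is \citet{Bickel}, who extended the local power results for Chatterjee's test to a class of rank tests built from adjacent observations. He also proposed statistics that have better power and still identify functional dependence; $\Gamma_n^*$ follows this idea while keeping the degree minimal. In Theorem \ref{thm:power} the statistic need not be local, and the loss of power is deduced from its limit. \citet{Kong} studies dependence measures on finite alphabets that obey data processing and have unbiased estimators from a fixed number of observations, so that polynomial structure is present from the start. \citet{CaoBickel} discuss $\xi$ as a mixture of correlation ratios, and \citet{DetteHan} treat efficient estimation of given measures of functional dependence. We know of no earlier converse such as Theorem \ref{thm:class}.

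The proofs borrow several tools. The coupling behind Proposition \ref{prop:poly} rests on the broken sample theorem of \citet{BaiHsing}. The refinement in Appendix \ref{app:A} is a randomized and iterated form of the approximation by functional laws of \citet{KS}. \citet{BD} drew consequences of that approximation for uniform inference, and hiding structure at a fine scale is also the method of \citet{SP}. The decision tree in Appendix \ref{app:C} is a version of the regularity lemma of \citet{DSTW}.

\section{Discussion}\label{sec:disc}

For non-atomic $X$, Theorem \ref{thm:GL} shows that choosing a self-equitable measure of functional dependence with a quadratic estimator amounts to choosing a kernel in the Gao--Li family, with measurable kernels allowed. Theorem \ref{thm:power} shows that no choice of kernel, graph, weights or bandwidth based on the marginal samples makes the resulting test rate-optimal.

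Several questions remain. First, we have not classified the limits in degree three or higher, or treated $X$ with atoms. Second, our argument uses convergence under all functional laws, including very rough ones. It would be useful to know how rough they must be for the conclusions to hold. Third, we do not know whether the constants in \eqref{eq:power} are optimal, and we have not studied the finite-sample behavior of $\Gamma_n^*$.

\appendix

\section{Polynomial limits and two lemmas}\label{app:A}

The statements of Sections \ref{sec:degree} and \ref{sec:class}, and Theorem \ref{thm:power}, are unchanged by Borel isomorphisms of the two sample spaces. In their proofs we therefore assume that $\mu$ is Lebesgue measure on $[0,1)$ and that $\nu$ is a law on $[0,1]$ \citep[Theorems 15.6 and 17.41]{Kechris}.

The dyadic cells of level $k$ are the intervals $[i2^{-k},(i+1)2^{-k})$, with the point $1$ added to the last one when needed. A \emph{step function} of $(x,y)$ is a finite linear combination of indicators of sets $J\times B$, where $J$ is any interval and $B$ is a dyadic cell. For $g\in L^1(\Pi)$, the \emph{marginals} of $g$ are $g_1(x)=\int g\,\d\nu$ and $g_2(y)=\int g\,\d\mu$, and we put
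\[
Hg=g-g_1-g_2+\textstyle\int g\,\d\Pi .
\]
Let $W$ be the space of $g\in L^2(\Pi)$ such that $|g|$ has essentially bounded marginals, and let $V=\{g\in W:Hg=g\}$. We use three elementary facts.

\begin{enumerate}[label=\rm(F\arabic*)]
\item\label{F1} If $c\in\cC\cap L^2(\Pi)$, and $c(x,\cdot)>0$ $\nu$-a.e.\ for all $x$ in a set of positive measure, then $c\in\cR$. Otherwise the compact operator with kernel $c-1$ attains the norm one. This gives a non-constant $\phi$ with $\phi(Y)=u(X)$ almost surely, which positivity excludes.
\item\label{F2} The set $\cR$ is convex, and $\cR-1$ spans $V$. Convexity and $\cR-1\subset V$ are clear. If $g\in W$ is non-negative with marginals at most $1/4$, then $1+Hg\ge1/2$, so $Hg\in\cR-1$. Now split a general $g\in V$ into its positive and negative parts.
\item\label{F3} If $\psi\in L^1(\Pi)$ is orthogonal to all step functions in $V$, then $\psi$ is the sum of an integrable function of $x$ and an integrable function of $y$. Indeed, $\int gH\psi=\int(Hg)\psi=0$ for all step functions $g$, so $H\psi=0$. Consequently $\int g\psi\,\d\Pi=0$ for all $g\in V$.
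\end{enumerate}

We also use the following result of \citet[Theorem 1]{BaiHsing}, in the form given by \citet[Theorem 1 and Remark 1]{JWX}. Let $c\in\cR$, and let $s_1,s_2,\dots$ be the singular values of $c-1$. Let $L_n$ be the likelihood ratio of $\cB_n$ under $c$ with respect to $\Pi$. Then $\E_\Pi L_n^2$ is the coefficient of $z^n$ in $(1-z)^{-1}\prod_k(1-zs_k^2)^{-1}$. In particular,
\begin{equation}\label{eq:BH}
\sup_n\E_\Pi L_n^2\le\prod_k(1-s_k^2)^{-1}<\infty .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Fix $c_0,c\in\cR$ and $0<p\le1/(m+1)$. Since $L_n=(L_n\wedge1)(L_n\vee1)$, the Cauchy--Schwarz inequality gives
\[
1=(\E_\Pi L_n)^2\le\E_\Pi(L_n\wedge1)\;\E_\Pi(L_n^2+L_n).
\]
By \eqref{eq:BH}, $\E_\Pi(L_n\wedge1)\ge\gamma>0$ for all $n$. Hence samples of any common size from $\Pi$ and from $c$ can be coupled so that their broken samples agree with probability at least $\gamma$. To do so, couple the broken samples maximally and then draw each sample from its conditional law.

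Assign the indices $1,\dots,n$ independently to groups $0,1,\dots,m+1$, with probabilities $1-(m+1)p,p,\dots,p$. Fill group $0$ with a sample from $c_0$. For each other group, independently, draw a coupled pair of samples as above. Given $\omega\in\{0,1\}^{m+1}$, use in group $j$ the sample from $c$ if $\omega_j=1$, and the sample from $\Pi$ otherwise. With $r=|\omega|=\sum_j\omega_j$, the result is an i.i.d.\ sample from
\[
c^{(r)}=\{1-(m+1)p\}\,c_0+(m+1-r)\,p+rp\,c\in\cR .
\]
Let $\Gamma_n^\omega$ be its coefficient. With probability at least $\gamma^{m+1}$, all these samples have the same broken sample. On this event each term in \eqref{eq:degree} depends on at most $m$ coordinates of $\omega$, so $\sum_\omega(-1)^{|\omega|}\Gamma_n^\omega=0$. This sum converges in probability to a constant, which must therefore vanish:
\[
\sum_{r=0}^{m+1}(-1)^r\binom{m+1}rT(c^{(r)})=0 .
\]

Let $F$ be the function in the proposition. Suppose that $t$ and $s\neq0$ have non-negative coordinates and that $t+(m+1)s$ lies in the simplex. Take $p=\sum_js_j$, let $c$ be the law with parameter $s/p$, and let $c_0$ be the law with parameter $t/\{1-(m+1)p\}$. If the last denominator vanishes, then $t=0$ and $c_0$ is irrelevant. We obtain
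\begin{equation}\label{eq:diff}
\sum_{r=0}^{m+1}(-1)^r\binom{m+1}rF(t+rs)=0 .
\end{equation}
A bounded function on an interval whose differences of order $m+1$ vanish is a polynomial of degree at most $m$. Indeed, it agrees with such a polynomial on each arithmetic progression. For fine progressions that span the interval, boundedness makes these polynomials uniformly Lipschitz. So the function is continuous, and it agrees with a single polynomial at the rational points.

Thus $F$ is a polynomial of degree at most $m$ in each variable separately on every box in the open simplex. Hence it is a polynomial on the open simplex, and by \eqref{eq:diff} its total degree is at most $m$. Equation \eqref{eq:diff}, with $s$ small and strictly positive, extends the formula to all $t$ with $\sum_jt_j<1$. Applied to the progression from $0$ to $t$, it then extends the formula to $\sum_jt_j=1$.
\end{proof}

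From now on $\Gamma_n$ is calibrated and has degree $m$. The polynomial in Proposition \ref{prop:poly} depends on $t$ only through $\sum_jt_j(c_j-1)$. It therefore defines a unique polynomial on the span of the $c_j-1$, and these polynomials are compatible when the list is enlarged. By \ref{F2} and polarization, there are symmetric $r$-linear forms $Q_r$ on $V$ such that
\begin{equation}\label{eq:forms}
T(1+g)=\sum_{r=1}^mQ_r[g]\quad\text{for }1+g\in\cR,\qquad Q_r[g]:=Q_r(g,\dots,g).
\end{equation}
Put $T_n(P)=\E_P[(\Gamma_n\vee0)\wedge1]$. Then $T_n\to T$ pointwise on $\cC$, and each $T_n$ is continuous in total variation.

Call a linear functional $\ell$ on $V$ \emph{integral} if there is $\psi\in L^1(\Pi)$ such that $g\psi$ is integrable and $\ell(g)=\int g\psi\,\d\Pi$ for all $g\in V$. By \ref{F3}, an integral functional is determined by its values on step functions. The next proof uses a classical category argument for countable additivity; compare \citet{Christensen}.

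\begin{lemma}\label{lem:integral}
Each $Q_r$ is integral in each argument when the others are fixed. Moreover, $Q_1=0$, and $Q_2[g]\ge0$ for bounded $g\in V$.
\end{lemma}

\begin{proof}
Let $\ell(g)=Q_r(Hg,g^{(2)},\dots,g^{(r)})$ for $g\in W$. By \ref{F2} we may assume that $g^{(j)}\in\cR-1$. For $g\in\cR-1$, polynomial interpolation writes $\ell(g)$ as a fixed linear combination of finitely many values $T(1+t_1g+\sum_{j\ge2}t_jg^{(j)})$, with $t$ in the simplex. So on $\cR-1$, the functional $\ell$ is bounded and is a pointwise limit of $L^1$-continuous functions.

Let $g\in W$ be non-negative with marginals at most $1/4$, and let $A_1,A_2,\dots$ be disjoint Borel sets. For $S\subset\mathbb N$, put $G(S)=\ell(g\sum_{k\in S}\I_{A_k})$. By the proof of \ref{F2}, $G$ is a pointwise limit of continuous functions on $\{0,1\}^{\mathbb N}$. By Baire's theorem it has a point of continuity $S_0$. With $U_k=\{k,k+1,\dots\}$, finite additivity gives
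\[
G(U_k)=G(S_0\cup U_k)-G(S_0\setminus U_k)\to0 .
\]
Hence $A\mapsto\ell(g\I_A)$ is a finite signed measure that vanishes on $\Pi$-null sets.

Taking $g$ constant gives $\psi\in L^1(\Pi)$ with $\ell(\I_A)=\int_A\psi\,\d\Pi$. Boundedness on $\cR-1$ gives $|\ell(g)|\le C\|g\|_\infty$, so $\ell(g)=\int g\psi\,\d\Pi$ for bounded $g$. For a non-negative $g\in W$, apply countable additivity to the sets $\{k\le g<k+1,\ \psi\ge0\}$, and then to the sets $\{k\le g<k+1,\ \psi<0\}$. This shows that $g\psi$ is integrable and that the formula holds for $g$. Linearity extends it to $W$.

Finally, for bounded $g\in V$ we have $T(1+tg)\ge0$ for all small $|t|$. Thus $Q_1[g]=0$ and $Q_2[g]\ge0$. Since $Q_1$ is integral, it vanishes on $V$.
\end{proof}

\paragraph*{Random refinement.}
Formula \eqref{eq:forms} concerns regular laws, whereas the value one is prescribed at laws that are not regular. The following construction links the two. It starts from laws $\kappa^0_x$ on $[0,1]$ that are constant in $x$ on each interval of a finite partition, and from a Markov kernel $\Lambda(s,\d y)$. We need two cases.
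\begin{enumerate}[label=\rm(\alph*)]
\item\label{ca} $\kappa_x^0=c_0(x,\cdot)\,\nu$ for a positive step density $c_0\in\cC$, and $\Lambda(s,\cdot)$ is the point mass at $s$.
\item\label{cb} $\kappa_x^0$ is Lebesgue measure, and $\Lambda(s,\cdot)$ is the law of $Y$ given $X=s$ under a given $P\in\cC$. Here we put $c_0=1$.
\end{enumerate}
At step $k\ge1$, divide each interval of the current partition into $M_k$ equal \emph{pieces}. Consider a piece that carries the law $\kappa$, and regard it as a circle. On an arc of relative length $1/2$, keep $\kappa$. For each dyadic cell $B$ of level $k$ with $\kappa(B)>0$, put $\kappa(\cdot\mid B)$ on an arc of relative length $\kappa(B)/2$. Rotate this arrangement uniformly at random, independently for different pieces. This defines $\kappa_x^k$ and a new finite partition into intervals. Let $\cF_k$ be generated by the first $k$ steps, and let $c_k(x,\cdot)$ be the $\nu$-density of $\int\Lambda(s,\cdot)\,\kappa_x^k(\d s)$.

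Each step preserves the average over every piece, so $c_k\in\cC$. Also $\E[c_k\mid\cF_{k-1}]=c_{k-1}$. Each $\kappa_x^k$ is $\kappa_x^0$ conditioned on a cell of level at most $k$. Hence $c_k$ is bounded by a constant that depends neither on the rotations nor on $M_1,M_2,\dots$. On a set of $x$ of measure at least $2^{-k}$ nothing has changed, so $c_k\in\cR$ by \ref{F1}. In case \ref{ca}, $c_k$ is a step function.

For fixed $x$, the sequence $(\kappa_x^k)_k$ has the law of the following sequence of posterior distributions. Draw $S\sim\kappa^0_x$. At step $k$ toss a fair coin, and on heads reveal the cell of level $k$ that contains $S$. Almost surely the revealed cells shrink to $S$. In the construction, therefore, $\kappa_x^k$ converges weakly to the point mass at some $s(x)$, and the law of $s(x)$ given $\cF_k$ is $\kappa_x^k$.

By Fubini's theorem, almost surely this convergence holds for almost every $x$. Since $\int\kappa_x^k\,\d x$ does not depend on $k$, the map $s$ sends $\mu$ to $\nu$ in case \ref{ca}, and preserves $\mu$ in case \ref{cb}. Thus the random law
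\[
P_\infty(\d x,\d y)=\d x\,\Lambda(s(x),\d y)
\]
belongs to $\cC$. In case \ref{ca}, $Y=s(X)$ under $P_\infty$, so $T(P_\infty)=1$.

\begin{lemma}\label{lem:refine}
Run finitely many such constructions with the same $M_1,M_2,\dots$. If each $M_{k+1}$ exceeds a suitable bound determined by $M_1,\dots,M_k$, then $\E\,T(c_k)\to\E\,T(P_\infty)$ in each construction.
\end{lemma}

\begin{proof}
Given $M_1,\dots,M_k$, dominated convergence provides $n_k\ge k$ such that $\E|T_{n_k}(c_k)-T(c_k)|\le1/k$ in every construction. Require $M_{k+1}\ge kn_k^2$.

Given $\cF_k$, the values of $s$ at points in different pieces of step $k+1$ are independent, with laws $\kappa_x^k$. A sample of $n_k$ uniform points has two points in the same piece with probability at most $n_k^2/M_{k+1}$. Hence $\E[P_\infty^{\otimes n_k}\mid\cF_k]$ is within $1/k$ of $c_k^{\otimes n_k}$ in total variation, whatever the later $M_j$ are. It follows that
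\[
|\E\,T(c_k)-\E\,T_{n_k}(P_\infty)|\le2/k .
\]
By dominated convergence, $\E\,T_{n_k}(P_\infty)\to\E\,T(P_\infty)$.
\end{proof}

\section{Proofs for Section \ref{sec:class}}\label{app:B}

Here $m=2$ and $Q=Q_2$, so that $T(1+g)=Q[g]$ on $\cR$. For a dyadic interval $I$, let $r_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Let $(e_j)$ be an orthonormal basis of the centered functions in $L^2(\nu)$. We choose it so that, for each $k$, an initial segment spans the centered functions that are constant on the cells of level $k$.

\begin{proof}[Proof of Theorem \ref{thm:class}]
\emph{Step 1: distinct values of $x$ do not interact.} Let $A$ be a finite union of intervals. Let $g,g'\in V$ be step functions, with $g=0$ for $x\notin A$ and $g'=0$ for $x\in A$. We claim that
\begin{equation}\label{eq:local}
Q(g,g')=0 .
\end{equation}
We may assume that $|g|,|g'|\le1/2$. Apply refinement \ref{ca}, independently, to the restrictions of $1$ and $1+g$ to $x\in A$, and to the restrictions of $1$ and $1+g'$ to $x\notin A$. Gluing gives refinements $c_k^{ab}$ of the four densities $1+ag+bg'$, where $a,b\in\{0,1\}$. They satisfy
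\[
c_k^{ab}=c_k^{00}+ag_k+bg_k',
\]
where $g_k,g_k'\in V$ are bounded and independent, with means $g$ and $g'$. By Lemma \ref{lem:integral} and Fubini's theorem, used in one argument at a time,
\[
\E\big[T(c_k^{11})-T(c_k^{10})-T(c_k^{01})+T(c_k^{00})\big]=2\,\E\,Q(g_k,g_k')=2Q(g,g').
\]
By Lemma \ref{lem:refine}, the left side tends to $1-1-1+1=0$.

\emph{Step 2: a field of matrices.} Fix $j$ and $l$. By Lemma \ref{lem:integral}, for each bounded centered $v$ on $[0,1)$ there is $Sv\in L^1[0,1)$ such that
\[
Q(u\otimes e_j,v\otimes e_l)=\int u\,Sv\,\d x\qquad\text{for all bounded centered }u .
\]
Modulo constants, $Sv$ is unique and linear in $v$. Call $v$ \emph{thin} if it is a centered dyadic step function that vanishes on some dyadic interval. By \eqref{eq:local}, $Sv$ is then a.e.\ constant on $\{v=0\}$, and we normalize this constant to be zero.

Suppose that thin functions $v,v'$ equal the same non-zero constant on a dyadic interval $J$ of length at most $1/4$. We show that $Sv=Sv'$ a.e.\ on $J$. If both vanish on a dyadic interval $J'$, then $Sv-Sv'$ is constant on $J\cup J'$ and zero on $J'$, as required. In general, choose dyadic intervals $J',J''$ of length at most $1/4$ on which $v$ and $v'$, respectively, vanish. Then compare both functions with a thin function that agrees with them on $J$ and vanishes on $J'\cup J''$.

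By homogeneity, there is thus $w_{jl}\in L^1[0,1)$ with $Sv=w_{jl}v$ for all thin $v$. Thin functions span the centered dyadic step functions. Using Lemma \ref{lem:integral} in the second argument, we conclude that
\begin{equation}\label{eq:w}
Q(u\otimes e_j,v\otimes e_l)=\int u\,v\,w_{jl}\,\d x\qquad\text{for all bounded centered }u,v .
\end{equation}
Take $u=v=r_I$. This shows that the matrix $(\int_Iw_{jl}\,\d x)_{j,l}$ is symmetric and positive semidefinite for every dyadic $I$. By differentiation, so is $K(x)=(w_{jl}(x))_{j,l}$ for almost every $x$.

\emph{Step 3: the trace is finite.} Let $e_1,\dots,e_N$ span the centered functions of level $k$. Let $f$ be the quantile function of $\nu$, extended with period one. For $a\in[0,1)$, put
\[
g(x,y)=\sum_{j\le N}e_j(f(x+a))\,e_j(y).
\]
Then $1+g(x,\cdot)$ is the density of $\nu$ conditioned on the cell that contains $f(x+a)$, and $1+g\in\cC$. By \ref{F1}, $1+tg\in\cR$ for $0\le t<1$, so $Q[g]\le1$. Evaluate $Q[g]$ by \eqref{eq:w} and integrate over $a$. Orthonormality gives $\sum_{j\le N}\int w_{jj}\,\d x\le1$. Hence $K(x)$ is a positive trace class operator for almost every $x$, and $\int\operatorname{tr}K(x)\,\d x\le1$.

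With $(\mathbf u_j)$ the standard basis of $\ell^2$, define
\begin{equation}\label{eq:Psi}
\Psi(x,y)=\sum_je_j(y)\,K(x)^{1/2}\mathbf u_j .
\end{equation}
The series converges in $L^2(\Pi;\ell^2)$, and \ref{C2} holds. Write $m_g(x)=\int\Psi(x,y)g(x,y)\,\nu(\d y)$. By \eqref{eq:w},
\begin{equation}\label{eq:Qm}
Q(g,g')=\int\langle m_g,m_{g'}\rangle\,\d x
\end{equation}
for all step functions $g,g'\in V$.

\emph{Step 4: the norm is additive.} Apply refinement \ref{ca} to a positive step density $c_0\in\cC$. By \eqref{eq:Qm},
\[
\E\,T(c_k)=\int\E\Big\|\int\Psi(x,y)\,\kappa_x^k(\d y)\Big\|^2\d x .
\]
By the posterior description of $\kappa_x^k$ and martingale convergence, the right side increases to $\int\|\Psi\|^2c_0\,\d\Pi$. By Lemma \ref{lem:refine}, the left side tends to $1$. Therefore $\int\|\Psi\|^2\,\d\Pi=1$, and $\|\Psi\|^2$ is orthogonal to the step functions in $V$.

By \ref{F3}, $\|\Psi\|^2=\sigma_1(x)+\sigma_2(y)$ almost everywhere, with $\sigma_1,\sigma_2$ integrable. Their essential infima have a non-negative sum. After moving a constant from one to the other and changing them on null sets, we may take both non-negative. On the $\Pi$-null set where the identity fails, redefine $\Psi$ as $(\sigma_1+\sigma_2)^{1/2}\mathbf u_1$. Now \ref{C1} holds.

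\emph{Step 5: all regular laws.} For $g\in V$, condition \ref{C1} and the bounded marginals of $|g|$ give $\int|g|\,\|\Psi\|^2\,\d\Pi<\infty$. The Cauchy--Schwarz inequality then shows that $m_g\in L^2(\mu;\ell^2)$, and that $|g'|\,\|\Psi\|\,\|m_g\|$ is integrable for every $g'\in W$. So the right side of \eqref{eq:Qm} is defined on $V\times V$ and is integral in each argument. By Lemma \ref{lem:integral}, so is the left side. Hence \eqref{eq:Qm} extends from step functions to $V$, first in one argument and then in the other. Taking $g=g'=c-1$ gives $T(c)=\eta_\Psi(c)$ for $c\in\cR$.

\emph{Step 6: the converse.} This is the usual consistency argument for coefficients of Chatterjee's type. Given $\Psi$ with \ref{C1} and \ref{C2}, consider the quadratic coefficient
\begin{equation}\label{eq:converse}
\Gamma_n[\Psi]=\frac1n\sum_{i=1}^{n-1}\big\langle\Psi(X_{(i)},Y_{[i]}),\Psi(X_{(i+1)},Y_{[i+1]})\big\rangle .
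\end{equation}
Fix $P\in\cC$. We show that $\Gamma_n[F]\to\E\|\E[F\mid X]\|^2$ in $L^1$ for every $F\in L^2(P;\ell^2)$. With norms in this space,
\[
\E|\Gamma_n[F]-\Gamma_n[F']|\le\|F-F'\|\,(\|F\|+\|F'\|),
\]
and the claimed limit obeys the same bound. So we may assume that $F$ is bounded and that $\bar F(x)=\E[F\mid X=x]$ is uniformly continuous. Such $F$ are dense: truncate, and then replace the conditional mean by a uniformly continuous approximation.

Given the $X_i$, the summands are bounded and $1$-dependent, with means $\langle\bar F(X_{(i)}),\bar F(X_{(i+1)})\rangle$. The largest spacing of the $X_i$ tends to zero, so the claim follows from the law of large numbers. Finally, $\eta_\Psi\le1$ by \ref{C1}, with equality if $Y$ is a function of $X$, and $\eta_\Psi(\Pi)=0$ by \ref{C2}.
\end{proof}

By Step 4, $\sum_j\int w_{jj}\,\d x=1$. For the rest of this appendix, fix $j$ with $\int w_{jj}\,\d x>0$.

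\begin{proof}[Proof of Corollary \ref{cor:imp}]
A calibrated coefficient of degree one is also quadratic, and has $Q=0$ by Proposition \ref{prop:poly}. This contradicts $\int w_{jj}\,\d x>0$.

For the second assertion, the functions $u_I=2^{k/2}r_I$, with $I$ of level $k$, are orthonormal. By \eqref{eq:w},
\[
\sum_IQ[u_I\otimes e_j]=2^k\int w_{jj}\,\d x\to\infty .
\]
Suppose that $T=1$ also whenever $X$ is a function of $Y$. Then Theorem \ref{thm:class} applies with the roles exchanged, and gives a score $\Psi'$. By Bessel's inequality,
\[
\sum_IQ[u_I\otimes e_j]=\int e_j(y)^2\sum_I\Big\|\int\Psi'(x,y)u_I(x)\,\d x\Big\|^2\nu(\d y)\le\|e_j\|_\infty^2 .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GL}]
(i) For $h\in\cH$ with score $\Psi(y)$, conditions \ref{C1} and \ref{C2} hold, and $\xi^{(h)}=\eta_\Psi$. This measure satisfies \ref{C3}, and it occurs by Theorem \ref{thm:class}.

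Conversely, assume \ref{C3}. Exchanging two dyadic intervals $I,I'$ of equal length by translation is a bijection that preserves $\mu$. So $Q[r_I\otimes\phi]=Q[r_{I'}\otimes\phi]$ for every centered dyadic step function $\phi$. By \eqref{eq:w}, $\int_IK\,\d x=\int_{I'}K\,\d x$. Thus $K$ is almost everywhere constant, and \eqref{eq:Psi} defines a score $\Psi(y)$ whose kernel $h$ lies in $\cH$.

Now let $P\in\cC$ be arbitrary, and apply refinement \ref{cb}. Under $P_\infty$, the pair $(s(X),Y)$ has law $P$, and $X$ and $Y$ are conditionally independent given $s(X)$. Hence $T(P_\infty)=T(P)$. Put $\bar\Psi(s)=\E_P[\Psi(Y)\mid X=s]$. Since $c_k\in\cR$, Lemma \ref{lem:refine}, Theorem \ref{thm:class} and martingale convergence give
\[
T(P)=\lim_k\E\,T(c_k)=\lim_k\int\E\Big\|\int\bar\Psi\,\d\kappa_x^k\Big\|^2\d x=\int\|\bar\Psi\|^2\,\d\mu=\xi^{(h)}(P).
\]

(ii) We first show that, for centered dyadic step functions $u,v$ of $x$ and $\phi,\phi'$ of $y$,
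\begin{equation}\label{eq:rankone}
Q[u\otimes\phi]\,Q[v\otimes\phi']=Q[u\otimes\phi']\,Q[v\otimes\phi].
\end{equation}
Choose dyadic partitions $(I_a)$ and $(B_b)$ on whose cells these functions are constant, and discard null cells. Let $V_0$ be the space of $g\in V$ that are constant on each $I_a\times B_b$. Let $N_{ab}$ count the observations in $I_a\times B_b$. The row sums $N_{a+}$ and column sums $N_{+b}$ are functions of $\cB_n$. Define $\hat g\in V_0$ by
\[
N_{ab}=N_{a+}N_{+b}/n+n\,\mu(I_a)\,\nu(B_b)\,\hat g_{ab}.
\]

Under a positive density $1+g$ with $g\in V_0$, we have $\hat g\to g$ in probability. The law of the sample is invariant under permuting the $X$-values within each $I_a$ and, separately, the $Y$-values within each $B_b$. Let $\bar\Gamma_n$ be the average of $\Gamma_n$ over these permutations. Since $\Gamma_n$ is bounded, $\bar\Gamma_n\to Q[g]$ in $L^1$.

For two distinct observations in the cells $(a,b)$ and $(a',b')$, the average of $a_nb_n$ is a product $\bar a_{aa'}\bar b_{bb'}$ of two functions of $\cB_n$. Hence $\bar\Gamma_n$ equals $\sum\bar a_{aa'}\bar b_{bb'}N_{ab}N_{a'b'}$ plus an affine function of $N$, with coefficients determined by $\cB_n$. So $\bar\Gamma_n=p_n(\hat g)$ for a polynomial $p_n$ on $V_0$ of degree at most two, determined by $\cB_n$. At $u\otimes\phi$, its quadratic part is a function of $u$ times a function of $\phi$. This part therefore satisfies \eqref{eq:rankone}.

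Choose points $g^{(1)},\dots,g^{(R)}\in V_0$ at which interpolation by polynomials of degree at most two is uniquely solvable. Scaling preserves this property. By \eqref{eq:BH}, we can scale them so that, for all $n$, the total variation distances between the laws of $\cB_n$ under $1+g^{(r)}$ and under $\Pi$ sum to at most $1/2$. Take $\eps_n\to0$ slowly. For each $r$, consider the broken samples for which some $\hat g\in V_0$ satisfies
\[
\|\hat g-g^{(r)}\|_\infty\le\eps_n,\qquad|p_n(\hat g)-Q[g^{(r)}]|\le\eps_n .
\]
This set has probability tending to one under $1+g^{(r)}$. So for large $n$ the $R$ sets have a common element. Along these elements, continuity of interpolation shows that the coefficients of $p_n$ converge to those of $Q$. This proves \eqref{eq:rankone}.

Take $u=r_I$, $v=r_{[0,1)}$ and $\phi'=e_j$ in \eqref{eq:rankone}. By \eqref{eq:w},
\[
K(x)=w(x)\int K(x')\,\d x'\quad\text{a.e.},\qquad w=w_{jj}\Big/\int w_{jj}\,\d x .
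\]
Thus $\Psi=\sqrt w\otimes\Psi_0$ almost everywhere, where the kernel $h$ of $\Psi_0$ lies in $\cH$. The formula for $T$ follows from \eqref{eq:eta}. By \ref{C1},
\[
0=H\|\Psi\|^2=(w-1)\otimes(\|\Psi_0\|^2-1),
\]
so one of the two factors vanishes almost everywhere. It remains to note that $\int h(y,z)\,\nu(\d z)=\frac12(\|\Psi_0(y)\|^2+1)$.
\end{proof}

\section{Proofs for Section \ref{sec:power}}\label{app:C}

We first show that the second derivative of $T$ at independence is large.

\begin{lemma}\label{lem:HS}
For a calibrated coefficient of degree at most three, the sums $\sum_{j,l}Q_2(g_j,g_l)^2$ are unbounded as $(g_j)$ ranges over the finite orthonormal families of step functions in $V$.
\end{lemma}

\begin{proof}
Suppose that they are bounded. Then on step functions $Q_2$ is given by a Hilbert--Schmidt, hence compact, operator on $L^2(\Pi)$. Let $g\in V$ be a step function, and let $d_M\in V$ be uniformly bounded step functions that tend weakly to zero. Then $Q_2(g,d_M)\to0$ and $Q_2[d_M]\to0$. By uniform boundedness, $\int d_M\psi\,\d\Pi\to0$ for every $\psi\in L^1(\Pi)$. So Lemma \ref{lem:integral} gives $Q_3(g,g,d_M)\to0$.

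For $f\in V$ with $\|f\|_\infty<1$, we have $Q_2[f]\pm Q_3[f]=T(1\pm f)\ge0$. By scaling,
\[
|Q_3[f]|\le\|f\|_\infty\,Q_2[f]\qquad\text{for all bounded }f\in V .
\]
With $f=d_M$, this gives $Q_3[d_M]\to0$. With $f=sg+d_M$ and $0<s\le1$, it gives
\[
\limsup_M\big|s^3Q_3[g]+3s\,Q_3(g,d_M,d_M)\big|\le Cs^2 .
\]
Dividing by $s$ and letting $s\to0$ yields $Q_3(g,d_M,d_M)\to0$. Hence $T(1+g+d_M)\to T(1+g)$ whenever these laws are regular.

Now apply refinement \ref{ca} to $c_0=1$. Given $c_k$, the difference $c_{k+1}-c_k$ is bounded independently of $M_{k+1}$, and its average in $x$ over each piece is zero. So it tends weakly to zero as $M_{k+1}\to\infty$, whatever the rotations are. By the previous paragraph and dominated convergence, $\E|T(c_{k+1})-T(c_k)|\le2^{-k-2}$ for all large $M_{k+1}$. Choose the $M_k$ successively to meet this requirement and that of Lemma \ref{lem:refine}. Then $\E\,T(c_k)\le1/2$ for all $k$, while $\E\,T(c_k)\to1$. This is a contradiction.
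\end{proof}

\paragraph*{The swap model.}
Next we turn $\Gamma_n$ into a polynomial in independent signs. Let $L=\lfloor n/2\rfloor$. Draw $x_1,\dots,x_n$ from $\mu$ and $y_1,\dots,y_n$ from $\nu$, all independently, and let $\cG$ be the $\sigma$-field they generate. For $\omega\in\{\pm1\}^L$, form a sample from the pairs $(x_i,y_i)$ by exchanging $y_{2l-1}$ and $y_{2l}$ whenever $\omega_l=-1$. For a step function $g\in V$, define $\Delta(g)\in\R^L$ by
\[
\Delta_l(g)=g(x_{2l-1},y_{2l-1})+g(x_{2l},y_{2l})-g(x_{2l-1},y_{2l})-g(x_{2l},y_{2l-1}).
\]
If $\|g\|_\infty\le1/8$, let $\mathbb S_g$ be the model in which, given $\cG$, the signs are independent with mean vector $\Delta(g)$. The law of $\cG$ does not depend on $g$, and $\mathbb S_0$ yields an i.i.d.\ sample from $\Pi$.

\begin{lemma}\label{lem:swap}
Let $g\in V$ be a step function, and consider the laws of the unordered sample of pairs.
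\begin{enumerate}[label=\rm(\roman*)]
\item If $\|g\|_\infty\le1/8$, then $\mathbb S_g$ is contiguous with respect to i.i.d.\ sampling from $1+g$.
\item The total variation distance between $\mathbb S_{g/\sqrt n}$ and i.i.d.\ sampling from $1+g/\sqrt n$ tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\mathbb S_g$, the couples $(Z_{2l-1},Z_{2l})$ are i.i.d. Their density with respect to $\Pi\otimes\Pi$ is
\[
1+g(x,y)+g(x',y')-g(x,y')-g(x',y),
\]
and each member of a couple has density $1+g$. Choose a finite product partition on whose cells $g$ is constant, with $d+1\ge2$ cells of positive mass. In both models, given their cells, the observations are independent and follow $\Pi$ conditioned on those cells. So it suffices to compare the laws of the vector $N\in\mathbb Z^d$ that counts the observations in $d$ of the cells.

In both models, $N$ is a sum of $L$ i.i.d.\ vectors, plus one independent bounded vector if $n$ is odd. The summands have the same mean in the two models. They have a fixed finite support whose differences generate $\mathbb Z^d$, and their atoms are bounded below. We use the lattice local limit theorem \citep[Section 22]{BR}: if $\Sigma$ is the covariance of a summand, then $L^{d/2}\P(N=k)$ differs from the $N(0,\Sigma)$ density at $(k-\E N)/\sqrt L$ by $o(1)$, uniformly in $k$. Its Fourier proof is uniform over the laws at hand, because their characteristic functions have modulus at most $e^{-c|u|^2}$ on $[-\pi,\pi]^d$, with a common $c>0$.

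Moreover, $(N-\E N)/\sqrt L$ is tight. In case (i), the two covariances are fixed and non-singular, so the likelihood ratio is bounded on compact sets of this variable. In case (ii), they have the same non-singular limit, so the ratio tends to one uniformly on compact sets.
\end{proof}

For $\delta\in[-1,1]^L$, let $\P_\delta$ be the law of independent signs with mean vector $\delta$. For a multilinear polynomial $p(\omega)=\sum_S\hat p(S)\prod_{l\in S}\omega_l$, put
\[
\|p\|^2=\E_0\,p^2=\sum_S\hat p(S)^2,\qquad\Inf_l(p)=\sum_{S\ni l}\hat p(S)^2 .
\]
A \emph{restriction} $\rho$ of depth $D$ fixes at most $D$ signs. Let $p_\rho$ be the resulting polynomial, still viewed as a function of $L$ variables. Let $A_\rho$ be the symmetric matrix such that the part of $p_\rho$ of degree two is $\omega^\top A_\rho\omega$. We use the following facts about multilinear $p$ of degree at most three.
\begin{itemize}
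\item Hypercontractivity \citep[Chapters 9 and 10]{ODonnell}: if $\|\delta\|_\infty\le1/2$, then $\E_\delta\,p^4\le C_0(\E_\delta\,p^2)^2$, with an absolute constant $C_0$.
\item Invariance \citep[Theorem 2.1]{MOO}: let $G$ be a standard Gaussian vector. If $\max_l\Inf_l(p)\le\eps\,\var_0(p)$, then the Kolmogorov distance between the laws of $p(\omega)$ under $\P_0$ and of $p(G)$ is at most a function of $\eps$ that tends to zero with $\eps$.
\item Small balls \citep{CW}: $\P(|p(G)|\le\eps\|p\|)\le C\eps^{1/3}$ for $p\ne0$ and $0<\eps\le1$, with an absolute constant $C$.
\end{itemize}

\begin{lemma}\label{lem:bool}
Let $m\in\{2,3\}$, $\gamma_2=0$ and $\gamma_3=1/2$. For all $\eps,C>0$ there are $\tau>0$, $D$ and $n_0$ with the following property. Let $n\ge n_0$, $L\le n$ and $\|\delta\|_\infty\le C/\sqrt n$. Let $p$ be multilinear of degree at most $m$, and suppose that
\begin{equation}\label{eq:small}
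|\delta^\top A_\rho\delta|<\tau\|p_\rho\|\qquad\text{for all restrictions $\rho$ of depth }D .
\end{equation}
Then
\begin{equation}\label{eq:bool}
\P_\delta(p>0)+\P_{-\delta}(p>0)\le1+\gamma_m+\P_0(p>0)+\eps .
\end{equation}
\end{lemma}

\begin{proof}
Call $p$ \emph{flat} if $\max_l\Inf_l(p)\le\tau\|p\|^2$.

\emph{Step 1: flat polynomials.} Let $p$ be flat with $\|p\|=1$, and suppose that its matrix $A$ satisfies $|\delta^\top A\delta|<\tau$. If $\tau$ is small enough in terms of $\eps$, then
\begin{equation}\label{eq:anti}
\P_0(|p|\le2\tau)\le\eps/8 .
\end{equation}
When $\var_0(p)\le\sqrt\tau$, the mean of $p$ is close to $\pm1$, and this is Chebyshev's inequality. Otherwise $\max_l\Inf_l(p)\le\sqrt\tau\,\var_0(p)$, and it follows from the invariance and small ball bounds. Fix such a $\tau$.

Couple $\omega\sim\P_0$ and $\omega^\pm\sim\P_{\pm\delta}$, independently across coordinates, so that $\P(\omega_l^\pm\ne\omega_l)=|\delta_l|/2$. We claim that
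\begin{equation}\label{eq:shift}
\E\{p(\omega^\pm)-p(\omega\pm\delta)\}^2=O(n^{-1/2}),
\end{equation}
with a constant that depends only on $C$. Consider the plus sign. Put $\tilde p(z)=p(z+\delta)$ and $z=\omega^+-\delta$. The directional derivative of a multilinear $f$ of degree at most three satisfies
\[
\|\partial_\delta f\|^2\le\|\delta\|_2^2\sum_l\Inf_l(f)\le3C^2\|f\|^2 .
\]
So Taylor's formula gives $\|\tilde p\|=O(1)$. The variables $z_l$ and $\omega_l$ are centered, have second moments at most one, and satisfy $\E(z_l-\omega_l)^2\le2|\delta_l|$. The differences $\prod_{l\in S}z_l-\prod_{l\in S}\omega_l$ are therefore orthogonal for different $S$. By telescoping, each has second moment $O(n^{-1/2})$ when $|S|\le3$. Expanding $\tilde p(z)-\tilde p(\omega)$ proves \eqref{eq:shift}.

Next,
\[
p(\omega+\delta)+p(\omega-\delta)=2p(\omega)+2\,\delta^\top A\delta+2\lambda(\omega),
\]
where $\lambda$ is a homogeneous linear form that vanishes if $m=2$. By symmetry, $\P_0(\lambda>0)\le\gamma_m$. Suppose that $p(\omega^+)$ and $p(\omega^-)$ are both positive, that both errors in \eqref{eq:shift} are at most $\tau$ in absolute value, and that $\lambda(\omega)\le0$. Then $p(\omega)>-2\tau$. By \eqref{eq:anti} and \eqref{eq:shift}, for large $n$,
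\[
\P\{p(\omega^+)>0,\ p(\omega^-)>0\}\le\gamma_m+\P_0(p>0)+\eps/4 .
\]
This gives \eqref{eq:bool} for flat $p$, with $\eps/4$ in place of $\eps$.

\emph{Step 2: reduction to flat polynomials.} Under $\P_0$, reveal a sign of largest influence in the current restriction, and repeat until the restriction is flat. Let $p_j$ be the restriction after $j$ steps, and let $\zeta$ be the number of steps taken. The total influence $\sum_l\Inf_l$ starts at most $3\|p\|^2$. Each step lowers its conditional mean by the influence of the revealed sign, which exceeds $\tau\|p_j\|^2$. Also, $\|p_j\|^2$ is the conditional mean of $p^2$ given the revealed signs. Hence
\[
3\|p\|^2\ge\tau\sum_{j<k}\E_0\big[p^2\I\{\zeta>j\}\big]\ge\tau k\,\E_0\big[p^2\I\{\zeta\ge k\}\big].
\]
For $k=\lceil6/\tau\rceil$, we get $\E_0[p^2\I\{\zeta<k\}]\ge\|p\|^2/2$. The Cauchy--Schwarz inequality and hypercontractivity give $\P_0(\zeta<k)\ge1/(4C_0)$. The same bound applies after each block of $k$ steps. So there is $D$, depending only on $\tau$ and $\eps$, with $\P_0(\zeta>D)\le\eps/4$.

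Stop this decision tree at depth $D$. Under $\P_{\pm\delta}$, the probability of each leaf is $1+O(n^{-1/2})$ times its probability under $\P_0$. Given the leaf, the other signs keep their laws. By \eqref{eq:small}, Step 1 applies to $p_\rho/\|p_\rho\|$ at every flat leaf $\rho$. At the other leaves, the left side of \eqref{eq:bool} is at most $2$. Averaging over the leaves proves \eqref{eq:bool} for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
\emph{Step 1: reduction to step functions.} Let $g_0$ be the score of the path. Since the marginals of $P_\theta$ are fixed, $Hg_0=g_0$. So $tg_0$ can be approximated in $L^2(\Pi)$ by step functions $g\in V$. By differentiability in quadratic mean and subadditivity of the squared Hellinger distance, the total variation distance between $P_{\pm t/\sqrt n}^{\otimes n}$ and $(1\pm g/\sqrt n)^{\otimes n}$ is at most $\frac12\|tg_0-g\|_2+o(1)$. The test depends only on the unordered sample. By Lemma \ref{lem:swap}(ii), it therefore suffices to show, for each step function $g\in V$, that
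\begin{equation}\label{eq:goal}
\limsup_n\big\{\mathbb S_{g/\sqrt n}(\Gamma_n>z_n)+\mathbb S_{-g/\sqrt n}(\Gamma_n>z_n)\big\}\le1+\gamma_m+\alpha .
\end{equation}

\emph{Step 2: the quadratic part of the statistic.} In the swap model, $\cB_n$ and $z_n$ are $\cG$-measurable. By \eqref{eq:degree}, $\Gamma_n=q(\omega)$ for a multilinear polynomial $q$ of degree at most $m$ with $\cG$-measurable coefficients. Fix $D$, and let $\rho$ range over the restrictions of depth $D$.

Let $f\in V$ be a step function with $\|f\|_\infty\le1/8$, and let $\eps>0$. By Lemma \ref{lem:swap}(i),
\[
\P_{\Delta(f)}\{|q-T(1+f)|>\eps\}\to0\quad\text{in probability}.
\]
Each restriction has probability at least $4^{-D}$ under $\P_{\Delta(f)}$. So the same holds for $q_\rho$, uniformly in $\rho$. By hypercontractivity and the Paley--Zygmund inequality, $|q_\rho-T(1+f)|$ is at least half its $L^2(\P_{\Delta(f)})$-norm with probability bounded below by an absolute constant. Hence this norm tends to zero in probability, uniformly in $\rho$. By multilinearity, the mean of $q_\rho$ under $\P_{\Delta(f)}$ is $q_\rho(\Delta(f))$. Thus
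\[
\max_\rho|q_\rho(\Delta(f))-T(1+f)|\to0\quad\text{in probability}.
\]
The map $\Delta$ is linear. Apply the last display to $m+1$ multiples of $f$, compare with \eqref{eq:forms}, and polarize. For all step functions $f,f'\in V$, we obtain
\begin{equation}\label{eq:A}
\max_\rho\big|\Delta(f)^\top A_\rho\,\Delta(f')-Q_2(f,f')\big|\to0\quad\text{in probability},
\end{equation}
where $A_\rho$ is the matrix of $q_\rho$.

\emph{Step 3: noise against signal.} Since $f$ and $f'$ have zero marginals, $\E\,\Delta_l(f)\Delta_l(f')=4\int ff'\,\d\Pi$. So for a finite orthonormal family $(g_j)$ of step functions in $V$, the Gram matrix of the vectors $\Delta(g_j)/(2\sqrt L)$ tends to the identity. By \eqref{eq:A},
\[
(4L)^2\min_\rho\|A_\rho\|_{\rm HS}^2\ge\sum_{j,l}Q_2(g_j,g_l)^2-o_P(1).
\]
Put $p=q-z_n$, and note that $\|p_\rho\|\ge\|A_\rho\|_{\rm HS}$. Lemma \ref{lem:HS} now gives $n\min_\rho\|p_\rho\|\to\infty$ in probability.

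On the other hand, let $\delta=\Delta(g)/\sqrt n$. Then $\|\delta\|_\infty\le4\|g\|_\infty/\sqrt n$, and \eqref{eq:A} gives $n\max_\rho|\delta^\top A_\rho\delta|=O_P(1)$. Hence, for any fixed $\tau$ and $D$, condition \eqref{eq:small} holds with probability tending to one. Apply Lemma \ref{lem:bool} given $\cG$ and take expectations. Since $\E\,\P_0(p>0)=\beta_n(0)$ and $\eps$ is arbitrary, this proves \eqref{eq:goal}, and hence \eqref{eq:power}.

Finally, by a diagonal argument, \eqref{eq:power} also holds with $t$ replaced by a sequence $t_n=o(\sqrt n)$ that tends to infinity slowly enough. Let $\theta_n$ be whichever of $\pm t_n/\sqrt n$ has the smaller power. If $\alpha<1/2$, then $\limsup_n\beta_n(\theta_n)<1$, so the test is not rate-optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
After applying the two distribution functions, we may assume that $X$ and $Y$ are uniform on $[0,1]$. Put $\vartheta_{jl}=\E\,\phi_j(X)\phi_l(Y)$. The function $\phi_j$ is bounded by $\sqrt2$ and has Lipschitz constant $O(j)$. A normalized rank differs from its observation by $O(n^{-1/2})$ in $L^2$. Hence, uniformly over joint laws,
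\begin{equation}\label{eq:theta}
\E(\hat\vartheta_{jl}-\vartheta_{jl})^2\le C(j+l)^2/n .
\end{equation}
The vectors $(\phi_j((i-\frac12)/n))_{i\le n}$, for $1\le j<n$, are centered and orthonormal for the uniform law on $\{1,\dots,n\}$. By Bessel's inequality, $\sum_{j\le J_n}\hat\vartheta_{jl}^2\le1$ for each $l\le J_n$. Thus $0\le\Omega_n\le\Xi_n\le1$.

\emph{Limits.} For fixed $l$, \eqref{eq:theta} gives $\sum_{j\le J_n}(\hat\vartheta_{jl}-\vartheta_{jl})^2=O_P(J_n^3/n)=o_P(1)$. The Bessel bound controls the tail in $l$. So, in probability,
\[
\Xi_n\to\frac6{\pi^2}\sum_{j,l\ge1}\frac{\vartheta_{jl}^2}{l^2},\qquad
\Omega_n\to\Omega:=\frac6{\pi^2}\sum_{j,l\ge1}\frac{\vartheta_{jl}^2}{j^2l^2}.
\]
In the basis $\sqrt2\sin(\pi ly)$, the function $y\mapsto\P(Y\le y\mid X)-y$ has coefficients $\E[\phi_l(Y)\mid X]/(\pi l)$. By Parseval's identity, the first limit equals
\[
6\,\E\int_0^1\{\P(Y\le y\mid X)-y\}^2\,\d y=\xi .
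\]
Hence $T^*=\xi^2+(1-\xi)\Omega$ with $0\le\Omega\le\xi$. This proves (i) and the first part of (iii).

\emph{Power.} Under independence the ranks form a uniform permutation, so $\E\hat\vartheta_{jl}^2=1/(n-1)$. Therefore $\Xi_n=O_P(J_n/n)$ and $\Omega_n=O_P(1/n)$. Since $J_n^2/n\to0$, also $\Gamma_n^*=O_P(1/n)$. The critical values are thus $O(J_n/n)$ for $\Xi_n$ and $O(1/n)$ for $\Gamma_n^*$.

The score $g_0$ of a smooth path is non-zero and has zero marginals. So $b=\int g_0\,(\phi_j\otimes\phi_l)\,\d\Pi\ne0$ for some $j,l\ge1$. Differentiability in quadratic mean gives $\vartheta_{jl}(P_\theta)=b\theta+o(\theta)$. If $\theta_n\to0$ and $\sqrt n\,|\theta_n|\to\infty$, then \eqref{eq:theta} shows that $\hat\vartheta_{jl}/\theta_n\to b$ in probability under $P_{\theta_n}$. For large $n$,
\[
\Xi_n\ge\Omega_n\ge\frac{6\,\hat\vartheta_{jl}^2}{\pi^2j^2l^2},\qquad
\Gamma_n^*\ge(\Xi_n^2-\Xi_n+1)\,\Omega_n\ge\tfrac34\,\Omega_n .
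\]
Comparing these bounds with the critical values proves (ii) and the rest of (iii).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Auddy et~al.(2024)]{ADN}
Auddy, A., Deb, N., and Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \emph{Bernoulli}, 30:1640--1668.

\bibitem[Azadkia and Chatterjee(2021)]{AC}
Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. \emph{Ann. Statist.}, 49:3070--3102.

\bibitem[Azadkia and Dette(2026)]{AzadkiaDette}
Azadkia, M. and Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.

\bibitem[Bai and Hsing(2005)]{BaiHsing}
Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields}, 131:528--552.

\bibitem[Bhattacharya and Ranga Rao(1976)]{BR}
Bhattacharya, R.~N. and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

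\bibitem[Bickel(2022)]{Bickel}
Bickel, P.~J. (2022). Measures of independence and functional dependence. arXiv:2206.13663.

\bibitem[B\"ucher and Dette(2024)]{BD}
B\"ucher, A. and Dette, H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv:2410.11418.

\bibitem[Cao and Bickel(2020)]{CaoBickel}
Cao, S. and Bickel, P.~J. (2020). Correlations with tailored extremal properties. arXiv:2008.10177.

\bibitem[Carbery and Wright(2001)]{CW}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248.

\bibitem[Chatterjee(2021)]{Chatterjee}
Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116:2009--2022.

\bibitem[Christensen(1971)]{Christensen}
Christensen, J.~P.~R. (1971). Borel structures and a topological zero-one law. \emph{Math. Scand.}, 29:245--255.

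\bibitem[Daniels(1944)]{Daniels}
Daniels, H.~E. (1944). The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika}, 33:129--135.

\bibitem[Deb et~al.(2020)]{DGS}
Deb, N., Ghosal, P., and Sen, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

\bibitem[Dette and Han(2026)]{DetteHan}
Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

\bibitem[Dette et~al.(2013)]{DSS}
Dette, H., Siburg, K.~F., and Stoimenov, P.~A. (2013). A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Stat.}, 40:21--41.

\bibitem[Diakonikolas et~al.(2014)]{DSTW}
Diakonikolas, I., Servedio, R.~A., Tan, L.-Y., and Wan, A. (2014). A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. \emph{Theory Comput.}, 10:27--53.

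\bibitem[Gao and Li(2024)]{GaoLi}
Gao, M. and Li, Q. (2024). A family of Chatterjee's correlation coefficients and their properties. arXiv:2403.17670.

\bibitem[Halmos(1946)]{Halmos}
Halmos, P.~R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17:34--43.

\bibitem[Jiao et~al.(2025)]{JWX}
Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

\bibitem[Kechris(1995)]{Kechris}
Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Kimeldorf and Sampson(1978)]{KS}
Kimeldorf, G. and Sampson, A.~R. (1978). Monotone dependence. \emph{Ann. Statist.}, 6:895--903.

\bibitem[Kinney and Atwal(2014)]{KA}
Kinney, J.~B. and Atwal, G.~S. (2014). Equitability, mutual information, and the maximal information coefficient. \emph{Proc. Natl. Acad. Sci. USA}, 111:3354--3359.

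\bibitem[Kong(2026)]{Kong}
Kong, Y. (2026). Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

\bibitem[Lin and Han(2023)]{LinHan}
Lin, Z. and Han, F. (2023). On boosting the power of Chatterjee's rank correlation. \emph{Biometrika}, 110:283--299.

\bibitem[Majumdar(2026)]{Majumdar}
Majumdar, S. (2026). A circular Chatterjee's correlation coefficient. arXiv:2605.22062.

\bibitem[Mossel et~al.(2010)]{MOO}
Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171:295--341.

\bibitem[O'Donnell(2014)]{ODonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[R\'enyi(1959)]{Renyi}
R\'enyi, A. (1959). On measures of dependence. \emph{Acta Math. Acad. Sci. Hungar.}, 10:441--451.

\bibitem[Shah and Peters(2020)]{SP}
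Shah, R.~D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48:1514--1538.

\bibitem[Shi et~al.(2022)]{SDH}
Shi, H., Drton, M., and Han, F. (2022). On the power of Chatterjee's rank correlation. \emph{Biometrika}, 109:317--333.

\bibitem[Sz\'ekely et~al.(2007)]{SRB}
Sz\'ekely, G.~J., Rizzo, M.~L., and Bakirov, N.~K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.}, 35:2769--2794.

\end{thebibliography}

\end{document}
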